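# On denoising and manifold estimation for multivariate long-memory processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider points of a compact set $M$ observed with long-memory linear noise of arbitrary variance. Suppose that the innovations are bounded, that signal and innovations satisfy a conditional lower mass bound, and that the transfer function is analytic at $-1$. We show that, for any $\kappa>0$, at least $n^{1-\kappa}$ of the $n$ latent points, and with them $M$, can be recovered with error $\exp(-c\sqrt{\log n})$, up to a common translation. The procedure uses neither the filter nor any of the distributions, and it needs no independence. For an i.i.d. signal independent of the noise, the translation is recovered too. We also show that the order $\sqrt{\log n}$ of the exponent is optimal, both for $M$ and for a single point of the statistician's choice. These lower bounds hold for known FARIMA noise with an innovation density of bounded variation, and for i.i.d. signals on a closed analytic manifold or its smooth perturbations.

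*MSC:* 62M10, 62G05, 62C20, 62R30

*Keywords:* denoising, linear process, long-range dependence, manifold estimation, minimax rate

## 1 Introduction

Let $\mu_t$ take values in a compact set $M\subset\mathbb R^m$, and let

$$X_t=\sum_{j=0}^\infty A_j\varepsilon_{t-j}\quad(t\in\mathbb Z)\tag{1.1}$$

be an $m$-dimensional linear process with long memory. We observe

$$Y_t=\mu_t+X_t\quad(t=1,\dots,n).\tag{1.2}$$

Beran and Telkmann [1] derive limit theorems for kernel estimators of the ridge of the marginal density $p_Y$. They point to manifold estimation and topological inference as applications. However, the ridge stands in for $M$ only if the noise variance is small, and its bias does not decrease with $n$. In this paper, we ask how well $M$ itself, and the points $\mu_t$, can be recovered when the noise is neither small nor known.

The marginal distribution is of little help. Even for uniform innovations, $X_t$ is unbounded and has a very smooth density, so that independent draws from $p_Y$ determine $M$ only at a logarithmic rate. We use the serial dependence of the noise instead. At certain rare times, which can be recognized from the data, the neighboring observations nearly determine $X_t$ while leaving $\mu_t$ free.

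For bounded innovations, a lower mass bound and a transfer function analytic at $-1$, this leads to an error of $\exp(-c\sqrt{\log n})$, up to translation (Theorem 1). This error is smaller than every negative power of $\log n$. The signal may be nonstationary and may depend on the noise, so the law of $Y_t$ need not be a convolution. For i.i.d. signals on smooth manifolds and FARIMA noise with an innovation density of bounded variation, we prove lower bounds of the form $\exp(-C\sqrt{\log n})$ (Theorem 3). They rest on an uncertainty principle for fractional differences on arbitrary finite sets (Theorem 2).

Ridge estimation under independence is studied in [6, 11, 20], among others. Manifold estimation under i.i.d. Gaussian noise is considered in [10], where the rates are logarithmic. The closest results for unknown noise are [5, 9]. They assume i.i.d. observations whose noise has independent blocks of coordinates, and again the rates are logarithmic. Deconvolution for dependent sequences is treated in [13, 16] with kernel estimators of the same form as for independent data. Extreme projections are used in [3] to estimate convex supports. Individual points are denoised in [14], using deterministic dynamics of the signal and small bounded noise. For unique continuation properties of discrete fractional operators, see [7].

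The paper is organized as follows. Section 2 collects the assumptions. Section 3 defines the procedure and states its properties. Lower bounds are given in Section 4, and final remarks in Section 5. All proofs are in the appendix.

## 2 Basic definitions and notation

We write $B(x,r)$ for a closed Euclidean ball, $d_H$ for the Hausdorff distance, and $A(z)=\sum A_jz^j$. Coefficients of power series are zero at negative indices. The total variation norm and the Fourier transform of a signed measure $\nu$ are $\|\nu\|$ and $\hat\nu$. Constants $c,C$ may change from line to line and do not depend on $n$ or on the integer $N$ below.

For the upper bound, we use the following assumptions, with a constant $\Lambda\ge1$.

**(A1)** The process $(\mu_t,\varepsilon_t)$ is adapted to a filtration $(\mathcal F_t)$ and takes values in $M\times M_\varepsilon$, where $M,M_\varepsilon\subset B(0,\Lambda)$ are compact. Moreover, $\mathbf E[\varepsilon_t\mid\mathcal F_{t-1}]=0$.

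**(A2)** For some $d\in(0,1/2)$, $j^{1-d}A_j$ converges to an invertible matrix. The function $A(z)$ extends analytically to a neighborhood of $-1$.

**(A3)** For all $t\in\mathbb Z$, $x\in M$, $x'\in M_\varepsilon$ and $0<r\le1$,

$$\mathbf P\big(|\mu_t-x|\le r,\ |\varepsilon_t-x'|\le r\mid\mathcal F_{t-1}\big)\ge(r/\Lambda)^\Lambda\quad\text{a.s.}$$

Where stated, we also assume:

**(A4)** The $\mu_t$ are i.i.d. with law $P$ and independent of $(\varepsilon_t)$.

*Remark 1.* The first part of (A2) is the long-memory condition of [1]. The second part holds for all stationary vector FARIMA models. Assumption (A3) holds if $M$ and $M_\varepsilon$ are compact smooth manifolds, convex bodies or finite sets, and the conditional density on $M\times M_\varepsilon$ is bounded below. Subject to this bound and to (A1), the conditional laws may depend on the past in any way.

For the lower bounds, we use (A4) and the following conditions.

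**(L1)** $A(z)=(1-z)^{-d}\Phi(z)^{-1}\Theta(z)$ with $0<d<1/2$. Here $\Phi,\Theta$ are matrix polynomials with $\Phi(0)=\Theta(0)=I$ whose determinants have no zeros in $|z|\le1$.

**(L2)** The $\varepsilon_t$ are i.i.d., centered and square integrable. Their density $f$ has bounded variation, that is, $\|f(\cdot+x)-f\|_1\le C|x|$.

**(L3)** $M_0$ is a compact connected real-analytic submanifold without boundary, of dimension $k\ge1$. The law $P_0$ has a positive $C^\infty$ density on $M_0$.

Fix an integer $\ell\ge2$ and $0<r_0\le1/2$. Let $\mathcal P$ be the set of images of $P_0$ under maps $\mathrm{id}+\psi$ with $\|\psi\|_{C^\ell}\le r_0$, where derivatives are measured in operator norm. The supports of these laws are $C^\ell$ manifolds diffeomorphic to $M_0$.

## 3 Denoising by selection

The procedure has one tuning constant $\eta>0$. Set

$$N=\lfloor\sqrt{\log n}\rfloor,\qquad\tau=e^{-\eta N},\qquad g_j=(-1)^j4^{-N}\binom{2N}{N+j},$$

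with $g_j=0$ for $|j|>N$. Thus $G(\lambda)=\sum g_je^{ij\lambda}=\sin^{2N}(\lambda/2)$.

Independently of everything else, generate $\xi_l\in\mathbb R^m$ $(|l|\le4N)$ as i.i.d. standard normal vectors conditioned on $\sum g_l\xi_l=0$. Put $c_j=\sum_lg_{j-l}\xi_l$, so that $c_0=0$. For $t$ in $\mathcal T=\{12N,24N,\dots\}\cap[1,n-5N]$, define

$$W_t=\frac1{g_0}\sum_{|j|\le N}g_jY_{t-j},\qquad Z_t=\sum_{|j|\le5N}c_j^{\mathrm T}Y_{t-j}.$$

We retain the values $W_t$ at the times

$$\hat T=\Big\{t\in\mathcal T:\ Z_t\ge\max_{s\in\mathcal T}Z_s-3\tau\Big\}.$$

**Theorem 1.** *Assume* (A1)–(A3). *There is $\eta_0>0$, depending only on $A$ and $\Lambda$, with the following property. For $0<\eta\le\eta_0$ and $n\ge n_0(A,\Lambda,\eta)$, with probability at least $1-\tau^{1/13}$:*

(i) *$|\hat T|\ge n^{1-13\Lambda\eta}$, and there is a vector $x^*$ such that*

$$\max_{t\in\hat T}|W_t-x^*-\mu_t|\le\tau^{1/3},\qquad d_H\big(\{W_t-x^*:t\in\hat T\},M\big)\le2\tau^{1/3}.$$

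(ii) *If* (A4) *also holds, then the points $\hat\mu_t=W_t-|\hat T|^{-1}\sum_{s\in\hat T}W_s+\bar Y_n$ satisfy*

$$\max_{t\in\hat T}|\hat\mu_t-\mu_t|\le3\tau^{1/3},\qquad d_H\big(\{\hat\mu_t:t\in\hat T\},M\big)\le4\tau^{1/3}.$$

*Remark 2.* Differencing of high order makes $W_t$ and $Z_t$ depend, up to exponentially small terms, on only $O(N)$ latent variables. If $Z_t$ is nearly maximal, then each variable entering $W_t$ is close to a fixed extreme point of its range. The only exception is $\mu_t$, because $c_0=0$. Fixing $N$ variables to precision $e^{-\eta N}$ has probability at least $e^{-C\eta N^2}$, which explains the choice of $N$. Under (A4), the retained $\mu_t$ are exactly an i.i.d. sample from $P$.

**Corollary 1.** *Under the assumptions of Theorem* 1(i)*, let $M$ be a fixed smooth compact submanifold without boundary. Then, with probability tending to one, $\bigcup_{t\in\hat T}B(W_t,1/N)$ is homotopy equivalent to $M$.*

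No relation between the noise variance and the curvature of $M$ is required.

*Remark 3.* The right-hand side of (A3) may be replaced by $\exp\{-\Lambda\log^\beta(e/r)\}$ with $\beta>1$, if we take $N=\lfloor(\log n)^{1/(1+\beta)}\rfloor$. Indeed, (A3) enters the proof only through the bound $\pi\ge n^{-12\Lambda\eta}$ in (A.2), which remains valid. This version admits some infinitely differentiable innovation densities, as assumed in [1].

## 4 Lower bounds

Let $(1-z)^d=\sum b_jz^j$. The next result says that a sequence and its fractional difference cannot both be concentrated on a small set, except up to an exponentially small error.

**Theorem 2.** *Let $0<d<1/2$. There is $C=C(d)$ such that, for every finite $T\subset\mathbb Z$ and every real sequence $\theta\ne0$ vanishing outside $T$,*

$$\sum_s|\theta_s|\le C^{|T|}\max\big\{|(b*\theta)_t|:\ t\notin T,\ \operatorname{dist}(t,\operatorname{supp}\theta)\le2|T|\big\}.$$

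*Remark 4.* The set $T$ need not be an interval. The exponential factor is necessary: take $\theta=g$ and $T=[-N,2N]$, and apply the proof of Lemma 1(a) to $(1-z)^d$. The inequality is false for $d=0$.

**Theorem 3.** *Assume* (A4) *and* (L1)–(L3). *There is a constant $C$ such that the following statements hold, even if $A$ and $f$ are known.*

(i) *Let $P=P_0$ be known. Then, uniformly over all rules that choose a time $\hat t\in\{1,\dots,n\}$ and a point $\hat x$ from the data,*

$$\mathbf P\big(|\hat x-\mu_{\hat t}|\le e^{-C\sqrt{\log n}}\big)\to0.$$

(ii) *With the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\hat M}\ \sup_{P\in\mathcal P}\ \mathbf P\big(d_H(\hat M,\operatorname{supp}P)\ge e^{-C\sqrt{\log n}}\big)\ge\frac12.$$

*Randomized rules are allowed in both parts.*

**Corollary 2.** *In addition to the assumptions of Theorem* 3*, suppose that $f$ has compact support and that $\int_{B(x,r)}f\ge cr^C$ for $x$ in its support and $r\le1$. Then, for large $n$,*

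$$e^{-C\sqrt{\log n}}\le\inf_{\hat M}\sup_{P\in\mathcal P}\mathbf E\big[1\wedge d_H(\hat M,\operatorname{supp}P)\big]\le e^{-c\sqrt{\log n}}.$$

*The upper bound is attained by the estimator of Theorem* 1(ii).

*Remark 5.* Corollary 2 covers, for instance, centered uniform innovations on a ball or a cube. In this setting, denoising one point with full knowledge of the model has the same order of exponent as denoising $n^{1-\kappa}$ points without that knowledge.

The gain is due to the dependence, as the last result shows.

**Proposition 1.** *Under the assumptions of Theorem* 3*, replace the data by $n$ independent draws from $p_Y$. Then Theorem* 3(ii) *holds with $(\log n)^{-C}$ in place of $e^{-C\sqrt{\log n}}$.*

## 5 Final remarks

Long memory slows down the estimation of the ridge [1]. For the underlying manifold, under the assumptions of Corollary 2, the dependent sample is much more informative than an independent sample with the same marginal distribution.

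Boundedness of the innovations cannot simply be dropped from Theorem 1. A nondegenerate Gaussian process satisfying (L1) has a spectral density bounded below, so it contains an independent i.i.d. Gaussian summand. The proof of Proposition 1 then gives a logarithmic lower bound for the time series itself.

The results are asymptotic, and we make no claim about moderate sample sizes. The best constant in the exponent and a data-driven choice of $\eta$ remain open.

## Appendix: Proofs

### A.1 The upper bound

Put $H_j=\sum_ig_iA_{j-i}$ and $e_j=\sum_lH_{j-l}^{\mathrm T}\xi_l$. Then

$$g_0W_t=\sum_jg_j\mu_{t-j}+\sum_{j\ge-N}H_j\varepsilon_{t-j},\qquad Z_t=\sum_jc_j^{\mathrm T}\mu_{t-j}+\sum_{j\ge-5N}e_j^{\mathrm T}\varepsilon_{t-j}.\tag{A.1}$$

Note that $\sum|g_j|=1$, $g_0\ge1/(2N+1)$ and $\|H_j\|\le C$.

**Lemma 1.** *Assume* (A2).

(a) *There is $\gamma>0$ such that $\sum_{j>2N}\|H_j\|^2\le e^{-2\gamma N}$ for large $N$.*

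(b) *Let $a>0$. For large $N$, the Gaussian vectors $c_j$ $(0<|j|\le N)$ and $e_j$ $(-N\le j\le2N)$ have covariance matrices at least $e^{-aN}I$.*

*Proof.* (a) Let $A$ be analytic on $|z+1|\le2r$, where $r\le1$. Let $A^{(q)}$ be its Taylor polynomial at $-1$ of degree $q\le N$. For $|z+1|\le r$, we have $\|A-A^{(q)}\|\le C2^{-q}$. On the rest of the unit circle, $G\le e^{-r^2N/4}$ and $\|A^{(q)}\|\le C(2/r)^q$.

Take $q=\lfloor c N\rfloor$ with $c$ small. Since $A$ is square integrable on the circle, the $L^2$ norm of $G(A-A^{(q)})$ is exponentially small. The Fourier coefficients of $GA^{(q)}$ vanish beyond $2N$, so Parseval's identity gives (a).

(b) We may assume $a<\gamma$. For a unit vector $u$, the formula for Gaussian conditional variances and part (a) give

$$\operatorname{var}(u^{\mathrm T}e_j)=\min_v\sum_{|l|\le4N}|H_{j-l}u-g_lv|^2\ge\min_v\frac1{2\pi}\int_0^{2\pi}G^2\,|e^{-ij\lambda}A(e^{i\lambda})u-v|^2\,d\lambda-e^{-2\gamma N}.$$

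Fix an interval $J$ around $\pi$ on which $A(e^{i\lambda})$ is analytic and $G^2\ge e^{-aN/2}$. It suffices to bound

$$\min_{v\in\mathbb C^m}\int_J|e^{-ij\lambda}Au-v|^2=\int_J|Au|^2-\frac1{|J|}\Big|\int_Je^{-ij\lambda}Au\Big|^2$$

away from zero, uniformly in $j\in\mathbb Z$ and $|u|=1$.

This expression is continuous in $u$. It is positive, since otherwise $A(z)u=z^jv$ identically, contrary to (A2). As $|j|\to\infty$, it tends to $\int_J|Au|^2>0$ uniformly in $u$, by the Riemann–Lebesgue lemma. This proves the claim for $e_j$. For $c_j$, use the same argument with $A=I$ and $j\ne0$. □

The next lemma is a continuous form of the isolation argument of [17]. For a compact set $K$, let $h_K(v)=\max_{x\in K}v^{\mathrm T}x$ and

$$K(v,\tau)=\{x\in K:\ v^{\mathrm T}x\ge h_K(v)-\tau\}.$$

**Lemma 2.** *If $K\subset B(0,\Lambda)$ and $v$ is Gaussian with covariance at least $\sigma^2I$, then $\mathbf E\operatorname{diam}K(v,\tau)\le m(\Lambda+2)\sqrt{\tau/\sigma}$.*

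*Proof.* Let $u$ be a coordinate vector and $r>0$. For $x,x'\in K(v,\tau)$,

$$r\,u^{\mathrm T}(x-x')\le h_K(v+ru)+h_K(v-ru)-2h_K(v)+2\tau.$$

The function $h_K$ is convex and $\Lambda$-Lipschitz. Hence the second difference on the right is nonnegative, and its integral along any line in direction $u$ is at most $2\Lambda r^2$. Since $v$ has an independent $N(0,\sigma^2)$ summand in this direction, the second difference has mean at most $\Lambda r^2/\sigma$. Take $r=\sqrt{\sigma\tau}$ and sum over the coordinates. □

*Proof of Theorem 1.* Let $\eta_0=\min\{\gamma/2,1/(26\Lambda)\}$.

*Step 1: The filter.* With probability $1-O(e^{-cN^2})$, we have $\sum|\xi_l|\le N^2$. In that case,

$$|c_j|+|e_j|\le CN^2,\qquad\sum_{j>6N}|e_j|^2\le N^4e^{-2\gamma N}.$$

Put

$$D=\frac1{g_0}\sum_{0<|j|\le N}|g_j|\operatorname{diam}M(c_j,6\tau)+\frac1{g_0}\sum_{j=-N}^{2N}\|H_j\|\operatorname{diam}M_\varepsilon(e_j,6\tau).$$

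Lemmas 1(b) and 2, with $\sigma=\tau^{1/6}$, give $\mathbf ED\le CN^2\tau^{5/12}$. Hence $D\le\tau^{1/3}$ except with probability $CN^2\tau^{1/12}$. We condition on a value of $\xi$ with these properties. All further exceptional probabilities are $o(\tau)$.

*Step 2: Truncation.* Obtain $W_t^0$ and $Z_t^0$ from (A.1) by deleting the terms with $j>2N$ and $j>6N$, respectively. The deleted coefficients have $\ell^2$ norm at most $CN^2e^{-\gamma N}$. By Azuma's inequality,

$$|W_t-W_t^0|\le\tau,\qquad|Z_t-Z_t^0|\le\tau\qquad(t\in\mathcal T),$$

except with probability $Cn\exp(-ce^{\gamma N}/N^4)$.

*Step 3: Nearly maximal values occur.* For $-5N\le j\le6N$, choose $x_j\in M$ maximizing $c_j^{\mathrm T}x$ and $x_j'\in M_\varepsilon$ maximizing $e_j^{\mathrm T}x$. Let $z^*$ be the sum of all these maxima, so that $Z_t^0\le z^*$. Since $c_0=0$, we may take for $x_0$ any $x\in M$.

Call $t$ an $x$-time if, with this choice, all $\mu_{t-j}$ and $\varepsilon_{t-j}$ are within $r=c\tau/N^3$ of $x_j$ and $x_j'$. For small $c$, an $x$-time satisfies $Z_t^0\ge z^*-\tau$ and $|\mu_t-x|\le\tau$. By (A3), the conditional probability given $\mathcal F_{t-6N-1}$ that $t$ is an $x$-time is at least

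$$\pi=(r/\Lambda)^{\Lambda(11N+1)}\ge n^{-12\Lambda\eta}.\tag{A.2}$$

The windows $[t-6N,t+5N]$, $t\in\mathcal T$, are disjoint. The number of $x$-times therefore dominates a binomial variable with parameters $|\mathcal T|$ and $\pi$. Take a $\tau$-net of $M$ with $O(\tau^{-m})$ points. By Chernoff's bound, there are at least $n^{1-13\Lambda\eta}$ $x$-times for each $x$ in the net.

*Step 4: Selection.* We now have $z^*-2\tau\le\max Z_s\le z^*+\tau$. Thus all $x$-times belong to $\hat T$. This proves the bound for $|\hat T|$ and shows that $\{\mu_t:t\in\hat T\}$ is $2\tau$-dense in $M$.

Conversely, $t\in\hat T$ implies $z^*-Z_t^0\le6\tau$. This difference is a sum of nonnegative terms, so

$$\mu_{t-j}\in M(c_j,6\tau),\qquad\varepsilon_{t-j}\in M_\varepsilon(e_j,6\tau).$$

Set $x^*=g_0^{-1}\big(\sum_{0<|j|\le N}g_jx_j+\sum_{j=-N}^{2N}H_jx_j'\big)$. Then $|W_t-x^*-\mu_t|\le D+\tau$. In Step 1, we may equally require $D\le\tau^{1/3}/2$, at the cost of a factor two in the exceptional probability. This proves (i).

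*Step 5: Centering.* No $Z_t$ with $t\in\mathcal T$ involves any $\mu_s$ with $s\in\mathcal T$. Under (A4), the variables $\mu_t$, $t\in\hat T$, are therefore i.i.d. with law $P$ given $\hat T$. On $\{|\hat T|\ge\sqrt n\}$, their mean has conditional variance $O(n^{-1/2})$. Moreover, $\mathbf E|\bar Y_n-\mathbf E\mu_1|^2=O(n^{2d-1})$, because the innovations are orthogonal. By Chebyshev's inequality, the two means differ by at most $\tau$, and (ii) follows. □

*Proof of Corollary 1.* Let $M$ have reach $R$, and let a finite set be within Hausdorff distance $r<(3-\sqrt8)R$ of $M$. By [18, Prop. 7.1], the union of the balls of radius $\rho$ around its points deformation retracts to $M$ whenever

$$|2\rho-R-r|<\sqrt{R^2+r^2-6Rr}.$$

For large $n$, this holds with $r=3\tau^{1/3}$ and $\rho=1/N$. □

### A.2 Sparse sequences and fractional differences

We represent $b$ by paths in a half-plane, in the spirit of the extension method [4].

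*Proof of Theorem 2. Step 1: Blocks.* Read $\mathbb Z$ from left to right. Call the sites of $T$ sources and all other sites sinks. A block starts at the first source not yet covered, and it ends as soon as it contains equally many sources and sinks. For a block with $r$ sources, consider the $r\times r$ matrix

$$\mathsf B=(-b_{t-s}/d),$$

indexed by its sinks $t$ and sources $s$. We will show that $\mathsf B$ is invertible and that the entries of its inverse are bounded by $C^r$.

This implies the theorem. Let $\epsilon$ be the maximum in the statement, and consider a block that meets $\operatorname{supp}\theta$. Let $a$ be the sum of $|\theta_s|$ over all earlier blocks. Since $|b_j|\le1$, the sum of $|\theta_s|$ over the present block is at most $C^r(\epsilon+a)$. Hence $\epsilon+a$ grows by a factor of at most $C^r$ in each block, and the numbers $r$ add up to at most $|T|$.

*Step 2: Paths.* Gauss's continued fraction [22] gives

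$$\frac{1-(1-z)^d}{dz}={}_2F_1(1-d,1;2;z)=\cfrac1{1-\cfrac{\kappa_1z}{1-\cfrac{\kappa_2z}{1-\cdots}}},$$

where

$$\kappa_{2i+1}=\frac{i+1-d}{2(2i+1)},\qquad\kappa_{2i}=\frac{i+d}{2(2i+1)}.$$

All $\kappa_h$ $(h\ge1)$ lie in $[1/6,1/2]$.

Consider the directed graph with vertices $(i,h)$, $h\ge0$, $i+h$ even, and edges $(i,h)\to(i+1,h\pm1)$. An edge from height $h+1$ to height $h\ge1$ has weight $\kappa_h$, and all other edges have weight one. Weights of paths, and of families of paths, are products of edge weights. Identify the site $s$ with $(2s,0)$. At height zero, retain only the outgoing edges of the sources and the incoming edges of the sinks of our block. By the path expansion of continued fractions [8], $-b_{t-s}/d$ is the total weight of the paths from $s$ to $t$.

By the Lindström–Gessel–Viennot lemma [12, 15], every minor of $\mathsf B$ is the sum of the weights of the vertex-disjoint path families joining its sources to its sinks, each multiplied by the sign of the induced matching. Disjoint paths cannot cross, and every source lies to the left of its sink. The matching is therefore unique: it is the matching of parentheses. At least one family exists for the whole block, since each matched pair can be joined by going straight up and straight down.

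Consequently, $|\det\mathsf B|=\mathcal Z>0$, where $\mathcal Z$ is the total weight of the families for the whole block. An entry of $\mathsf B^{-1}$ has modulus $\mathcal Z_{st}/\mathcal Z$, where $\mathcal Z_{st}$ is the corresponding weight with one source $s$ and one sink $t$ omitted. It remains to prove

$$\mathcal Z_{st}\le C^r\mathcal Z.\tag{A.3}$$

*Step 3: A short augmenting path.* Replace each vertex $v=(i,h)$ with $h\ge1$ by an edge $v^-\to v^+$ of weight one, placing $v^\pm$ at $(i\pm1/4,h)$. Treat sources as vertices $v^+$ and sinks as vertices $v^-$. The graph remains planar and acyclic, and its degrees are at most three.

Fix a family $\mathcal F$ counted by $\mathcal Z_{st}$. Its paths stay below height $2r$. Reverse all its edges to obtain the residual graph. We claim that this graph contains a directed path from $s$ to $t$ of length at most $Cr$.

Start at $s$, and suppose that we have reached a vertex $(i,h)^+$ whose upward edge is not used by $\mathcal F$. Take this edge to $v^-$, where $v=(i+1,h+1)$.

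- If $v$ is not on $\mathcal F$, continue to $v^+$.
- Otherwise, $\mathcal F$ enters $v$ from $(i,h+2)$. Follow that edge backward to $(i,h+2)^+$.

In both cases, the upward edge of the new vertex is unused. We thus obtain an infinite residual walk $\alpha$ from $s$. It gains height every two steps, its abscissa is at least $2s$, and above height $2r$ it moves diagonally to the right. The mirror image of this construction gives a residual walk $\beta$ ending at $t$. Its abscissa is at most $2t$ and, traced backward, it moves diagonally to the left above height $2r$.

If $s<t$, then $\alpha$ is to the left of $\beta$ at height zero and to its right at height $7r$. By planarity, the two walks share a vertex below that height, which proves the claim.

If $t<s$, then omitting $t$ and $s$ does not decrease the running excess of sources over sinks. Hence $\mathcal F$ contains a path from the first to the last site of the block. Both $\alpha$ and $\beta$ must meet this path, and $\alpha$ does so further to the right. Follow $\alpha$, then this path backward, and then $\beta$. The claim follows in this case too.

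Erase loops and augment $\mathcal F$ along the resulting path, as in the Ford–Fulkerson algorithm. This produces a disjoint family $\mathcal F'$ counted by $\mathcal Z$. The weight of $\mathcal F$ is at most $6^{Cr}$ times that of $\mathcal F'$. Moreover, $\mathcal F$ is determined by $\mathcal F'$ and the augmenting path, for which there are at most $3^{Cr+1}$ choices. This proves (A.3). □

Sources far from the region of interest need a separate estimate. Its proof follows the idea of the comparison theorems for Müntz systems [2].

**Lemma 3.** *Let $R\ge4N$ be an integer, and let $y_t=\sum_{s\in\Sigma}\theta_sb_{t+s}$, where $\Sigma$ consists of at most $N$ integers larger than $4R$. If $|T|\le N$, then*

$$\max_{|t|\le2R}|y_t|\le C^N\max\{|y_t|:\ -2R\le t<-R,\ t\notin T\}.$$

*Proof.* We may assume $|\Sigma|=N$. Choose nodes $U=\{t_1<\dots<t_N\}$ in $[-2R,-R)\setminus T$ with spacings at least $R/(2N)$. For $j\ge1$,

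$$-b_j=\frac{\sin\pi d}\pi\int_0^1x^{j-1-d}(1-x)^d\,dx.$$

By the Cauchy–Binet formula and the positivity of generalized Vandermonde determinants, all minors $D(U,\Sigma)$ of $(-b_{t+s})$ are positive, when indices are taken in increasing order (see [19]).

Fix $t\notin U$ with $|t|\le2R$. By Cramer's rule, $y_t$ is a linear combination of the $y_{t_i}$, and the coefficient of $y_{t_i}$ has modulus

$$q(\Sigma)=\frac{D(U',\Sigma)}{D(U,\Sigma)},\qquad U'=(U\setminus\{t_i\})\cup\{t\}.$$

Let $\Sigma'$ arise from $\Sigma$ by increasing one element. The Desnanot–Jacobi identity gives

$$D(U',\Sigma')D(U,\Sigma)-D(U',\Sigma)D(U,\Sigma')=\operatorname{sign}(t-t_i)\,D(U\cap U',\Sigma\cap\Sigma')\,D(U\cup U',\Sigma\cup\Sigma').$$

Thus $q$ is monotone, in the same direction, in all elements of $\Sigma$. It therefore lies between its values for the $N$ consecutive integers starting at $\min\Sigma$ and for those ending at $\max\Sigma$.

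It remains to treat $\Sigma=\{s,\dots,s+N-1\}$. Since $b_j$ is proportional to $\Gamma(j-d)/\Gamma(j+1)$, the sequences $y$ are then exactly the products of

$$w(t)=\Gamma(t+s-d)/\Gamma(t+s+N)$$

with polynomials of degree less than $N$. On $[-2R,2R]$, we have $1\le w(t)/w(t+1)\le1+(N+1)/(2R)$. Lagrange's formula yields

$$q(\Sigma)=\frac{w(t)}{w(t_i)}\prod_{j\ne i}\frac{|t-t_j|}{|t_i-t_j|}\le e^{2(N+1)}\frac{(8N)^{N-1}}{(i-1)!\,(N-i)!}\le C^N.\qquad\square$$

Under (L1), write $A(z)^{-1}=\sum\Pi_jz^j$. Then $\sum\|\Pi_j\|<\infty$.

**Lemma 4.** *Assume* (L1). *For every $S\subset\mathbb Z$ with $|S|\le N$, there is an integer interval $I$, with $0\in I\subset[-C^N,C^N]$ and $|I|>N$, such that*

$$\max_{t\in I}|\omega_t|\le C^N\max_{t\in I\setminus T}|\omega_t|$$

*for all $|T|\le N$ and all sequences $\omega_t=\sum_{s\in S}\theta_s^{\mathrm T}\Pi_{s-t}u$ with $\theta_s,u\in\mathbb R^m$.*

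*Proof.* Put $y_t=\omega_{-t}$. Let $\vartheta=\det\Theta$ have degree $q$, and let $p$ be the degree of $(\operatorname{adj}\Theta)\Phi$. Then

$$\tilde y:=\vartheta*y=b*\tilde\theta,$$

where $\tilde\theta$ is supported in $\tilde S=-S+\{0,\dots,p\}$. Put $\tilde T=-T+\{0,\dots,q\}$. Both sets have at most $N'=(p+q+1)N$ elements.

Choose $R\in\{4^jN':1\le j\le N'+1\}$ such that $\tilde S$ has no point with $R<|s|\le4R$. Set $-I=[-2R-q,2R]$, and let $\epsilon=\max_{I\setminus T}|\omega_t|$. Then $|\tilde y|\le C\epsilon$ on $[-2R,2R]\setminus\tilde T$.

On $[-2R,2R]$, the sequence $\tilde y$ is the sum of a far part, from sources $s<-4R$, and a near part, from sources $|s|\le R$. The near part vanishes for $t<-R$. By Lemma 3, the far part is bounded by $C^N\epsilon$ on $[-2R,2R]$. Hence the near part obeys such a bound on $[-2R,2R]\setminus\tilde T$. Apply Theorem 2 to the near part, with the set $(\tilde S\cap[-R,R])\cup\tilde T$. Only sites in $[-2R,2R]$ are involved, since $4N'\le R$. We conclude that $|\tilde y|\le C^N\epsilon$ on all of $[-2R,2R]$.

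Finally, $-I$ contains $q$ consecutive sites outside $-T$. Starting from them, use $\sum_{i=0}^q\vartheta_iy_{t-i}=\tilde y_t$ forward and backward. The running bound for $|y|$ has to be increased, by a constant factor, only at the at most $N$ sites of $-T$. □

### A.3 The statistical lower bounds

After a translation, the affine hull of $M_0$ is a linear space $V$, and $\dim V>k$. A connected analytic submanifold that lies in no hyperplane is of finite type. By [21, Chap. VIII, §3.2], there is therefore $\alpha>0$ such that

$$|\hat P_0(\omega)|\le C(1+|\omega|)^{-\alpha}\quad(\omega\in V).\tag{A.4}$$

Fix an integer $K$ with $\alpha(K-2)\ge m+2$. For a large integer $N$, let $L=\lceil e^{C_0N}\rceil$ be such that the intervals of Lemma 4, with $KN$ in place of $N$, lie in $[-L,L]$.

Extend the sample to $-L<t\le n+L$, drawing the additional $\mu_t$ from $P_0$. On this range, put

$$U_s=\varepsilon_s+\sum_{-L<t\le s}\Pi_{s-t}\mu_t.$$

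The data $Y_1,\dots,Y_n$ are a function of $U$ and of the independent variables $\varepsilon_s$ $(s\le-L)$. It is thus enough to prove the lower bounds for the observation $U$.

**Lemma 5.** *There is $C_1$ such that the following holds for $\delta=e^{-C_1N}$ and large $N$. Let the $\mu_t$ be independent, with laws on $V$ that agree with $P_0$ outside a ball $B(x_0,\delta)$. Fix $1\le t_0\le n$, and let $F_x$ be the density of $U$ when $\mu_{t_0}=x$. Let $\nu$ be a signed measure supported in a ball of radius $\delta$ in $V$, with*

$$\|\nu\|\le1,\qquad|\hat\nu(\omega)|\le\big(\delta(1+|\omega|)\big)^N\quad(\omega\in V).$$

*Then $\|\int F_x\,d\nu(x)\|_1\le Ce^{-N^2}$.*

*Proof.* Relabel time so that $t_0=0$, and condition on the $\mu_t$ with $|t|>L$. Put $\rho=e^{-2N}/L$. We will take $C_1$ so large that $\delta\le\rho$. The other constants in this proof do not depend on $C_1$.

*Step 1: Localization.* Let $(\chi_i)$ be a smooth partition of unity on $V$, obtained by rescaling a fixed periodic one, with supports in balls of radius $\rho$. It represents the law of each $\mu_t$, $0<|t|\le L$, as a mixture.

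Call the component $i$ good if $\operatorname{supp}\chi_i$ misses $B(x_0,\delta)$ and $\int\chi_i\,dP_0\ge\rho^{m+1}$. The other components have total weight at most $C\rho$, because $P_0(B(x_0,3\rho))\le C\rho$ and only $O(\rho^{-m})$ supports meet $M_0$. Convolving (A.4) with $\hat\chi_i$ shows that the characteristic function of a good component is bounded by

$$C\rho^{-m-1-\alpha}(1+|\omega|)^{-\alpha}\le e^{CN}(1+|\omega|)^{-\alpha}.\tag{A.5}$$

The probability that more than $N$ sites have bad components is at most $(CL\rho)^N\le e^{-N^2}$. We condition on the components and assume that at most $N$ of them are bad. For $|t|\le L$, including $t=0$, we can now write $\mu_t$ as a constant plus $\mu_t'\in V$, with $|\mu_t'|\le\rho$.

*Step 2: Expansion.* After a fixed translation, the density of $U$ given $\mu'$ is

$$\prod_sf(z_s-\Delta_s),\qquad\Delta_s=\sum_{|t|\le L}\Pi_{s-t}\mu_t'.$$

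Expand it as $\sum_SF_S$, where

$$F_S=\prod_{s\in S}\big[f(z_s-\Delta_s)-f(z_s)\big]\prod_{s\notin S}f(z_s).$$

By (L2), $\|F_S\|_1\le\pi_S:=\prod_{s\in S}\pi_s$, where $\pi_s=C\rho\sum_{|t|\le L}\|\Pi_{s-t}\|$. Since $\sum_s\pi_s\le CL\rho\le e^{-N}$, we have

$$\sum_S\pi_S\le e,\qquad\sum_{|S|>N}\pi_S\le e^{-N^2}.$$

It remains to show, for $|S|\le N$, that the integral of $F_S$ with respect to $\nu$ and the component laws has $L^1$ norm at most $\pi_Se^{-N^2}$.

*Step 3: Fourier inversion.* Let $I$ be the interval given by Lemma 4 for $S$, with $KN$ in place of $N$. Condition on $\mu_t'$ for $t\notin I$. Then $F_S$ depends on $(\mu_t')_{t\in I}\in V^I$ only through its orthogonal projection onto

$$\mathcal E=\Big\{\Big(\operatorname{pr}_V\sum_{s\in S}\Pi_{s-t}^{\mathrm T}\theta_s\Big)_{t\in I}:\ \theta_s\in\mathbb R^m\Big\},\qquad\dim\mathcal E\le mN.$$

Let $\tilde\nu$ be the image, under this projection, of the product of the recentered measure $\nu$ and the recentered component laws. It suffices to prove $\|\tilde\nu\|\le e^{-N^2}$. Note that $\tilde\nu$ is supported in the unit ball of $\mathcal E$.

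For $\omega\in\mathcal E$, let $T$ consist of the $KN$ sites with the largest $|\omega_t|$. Apply Lemma 4 to each coordinate in an orthonormal basis of $V$. Since $|I|\le e^{CN}$, it gives $|\omega_t|\ge e^{-CN}|\omega|$ for all $t\in T$. At least $(K-2)N$ of these sites are nonzero and have good components.

The Fourier transform of $\tilde\nu$ at $\omega$ is a product over the sites of $I$. Using (A.5) at $(K-2)N$ such sites, and the assumption on $\nu$ at site zero, we bound its modulus by

$$e^{CN^2}\delta^N(1+|\omega|)^{-(m+1)N}.$$

Areas of unit spheres and volumes of unit balls are bounded uniformly in the dimension. Fourier inversion on $\mathcal E$ therefore gives $\|\tilde\nu\|\le Ce^{CN^2}\delta^N$. This is at most $e^{-N^2}$ for large $C_1$. □

**Lemma 6.** *Fix $x_0\in M_0$. For all sufficiently small $\delta$ and all $N\ge1$, there are $P_+,P_-\in\mathcal P$, supported in $V$, that agree with $P_0$ outside $B(x_0,\delta)$, have the same moments of degree less than $N$, and satisfy*

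$$d_H(\operatorname{supp}P_+,\operatorname{supp}P_-)\ge c(\delta/N^m)^{\ell+1}.$$

*Proof.* Put $D=N^m+1$, $w=\delta/(8D)$ and $h=w^{\ell+1}$. For $i=1,\dots,D$, choose $x_i\in M_0$ with $|x_i-x_0|=i\delta/(2D)$, and a unit normal $v_i\in V$ to $M_0$ at $x_i$. Let $0\le\chi\le1$ be smooth, equal to one on $B(0,1/2)$, and supported in $B(0,1)$. For $u$ on the boundary of $[-1,1]^D$, set

$$\psi_u(x)=h\sum_iu_iv_i\,\chi\big((x-x_i)/w\big).$$

The summands have disjoint supports in $B(x_0,\delta)$, and $\|\psi_u\|_{C^\ell}\le Cw\le r_0$.

The image of $P_0$ under $\mathrm{id}+\psi_u$ has at most $D-1$ moments of degree less than $N$, and they depend continuously on $u$. By the Borsuk–Ulam theorem, they coincide at some pair $u,-u$. Let $P_\pm$ be the corresponding laws.

Choose $i$ with $|u_i|=1$. The point $x_i+hu_iv_i$ belongs to $\operatorname{supp}P_+$. Consider its distance from $x-\psi_u(x)$ for $x\in M_0$. If $|x-x_i|\le w/2$, this distance is $|x_i+2hu_iv_i-x|\ge2h$, because $2h$ is smaller than the reach of $M_0$. Otherwise, it is at least $w/2-2h\ge2h$. □

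*Proof of Theorem 3.* Take $N=\lceil\sqrt{2\log n}\,\rceil$ and $\delta=e^{-C_1N}$ as in Lemma 5.

(i) Cover $M_0$ by the images of the unit ball of $\mathbb R^k$ under finitely many analytic charts $\varphi$, each defined on a neighborhood of $B(0,2)$. Let $x=\varphi(u)$ with $|u|\le1$, and let $|v|\le h=c\delta/N$. Define the measure

$$\nu=2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\,\boldsymbol\delta_{\varphi(u+jv)},$$

where $\boldsymbol\delta$ denotes a point mass. Cauchy's estimate for $\exp(i\omega^{\mathrm T}\varphi)$, on discs of radius proportional to $1/(1+|\omega|)$, gives

$$|\hat\nu(\omega)|\le N!\,\big(Ch(1+|\omega|)\big)^N.$$

For small $c$, Lemma 5 therefore applies. It shows that

$$F_x\le\sum_{j=1}^N\binom NjF_{\varphi(u+jv)}$$

up to a remainder of $L^1$ norm at most $C2^Ne^{-N^2}$.

Average over $v$ uniform in $B(0,h)$. For $j\ge1$, the law of $\varphi(u+jv)$ has density at most $Ch^{-k}$ with respect to $P_0$. Hence, with $\bar F=\int F_x\,dP_0(x)$ the density of $U$,

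$$F_x\le e^{C_2N}\bar F+R_x,\qquad\|R_x\|_1\le C2^Ne^{-N^2}.$$

Every ball of radius $r\le1$ has $P_0$-measure at most $Cr$. Integrating the last inequality over the event $\{\hat t=t_0,\ |\hat x-x|\le r\}$ and then with respect to $P_0(dx)$, we obtain

$$\mathbf P\big(\hat t=t_0,\ |\hat x-\mu_{t_0}|\le r\big)\le Ce^{C_2N}r\,\mathbf P(\hat t=t_0)+C2^Ne^{-N^2}.$$

Sum over $t_0$ and take $r=e^{-(C_2+1)N}$. Since $n2^Ne^{-N^2}\to0$, this proves (i).

(ii) Take $P_\pm$ from Lemma 6. By Taylor's formula at $x_0$, the measure $\nu=(P_+-P_-)/2$ satisfies the assumptions of Lemma 5. Change the laws of $\mu_1,\dots,\mu_n$ from $P_+$ to $P_-$ one at a time. By Lemma 5, the first and last laws of $U$ are at total variation distance at most $Cne^{-N^2}$, which tends to zero. The two supports are at Hausdorff distance at least $e^{-CN}$. The two-point argument completes the proof. □

*Proof of Corollary 2.* The lower bound follows from Theorem 3(ii). With the natural filtration, (A1)–(A4) hold with one value of $\Lambda$ for all $P\in\mathcal P$. Theorem 1(ii) then bounds the risk by $4\tau^{1/3}+\tau^{1/13}$. □

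*Proof of Proposition 1.* For $j\ge j_0$, the matrix $A_j$ is invertible and $\|A_j^{-1}\|\le Cj$. By (L2), the derivative of the density of $A_j\varepsilon_0$ in a unit direction $u$ is a measure of norm at most $Cj$. Placing one derivative on each of $N$ such convolution factors gives

$$\|\partial_u^Np_X\|_1\le(CN)^N.$$

For $P_\pm$ from Lemma 6, Taylor's formula now yields

$$\|(P_+-P_-)*p_X\|_1\le2\delta^N(CN)^N/N!\le2(C\delta)^N.$$

Take $N=\lceil\log n\rceil$ and a small fixed $\delta$, so that the right-hand side is $O(n^{-2})$. The total variation distance between the two $n$-fold product laws tends to zero. The supports are at distance at least $c(\log n)^{-m(\ell+1)}$, and the two-point argument applies. □
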